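# Minimax experimental design with kernels for adversarial outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized experiments in which covariates are observed and outcomes are arbitrary bounded numbers. The regret of a design is the largest amount by which the rescaled variance of the Horvitz–Thompson estimator can exceed the loss of the best kernel ridge regression of the outcomes on the covariates. It measures the robustness that is given up in order to balance the covariates. With $n$ units and regularization $\lambda$, the best known guarantee is $n/\lambda$, achieved by the Gram–Schmidt walk design.

We determine the optimal regret in two settings. 1) When the covariates are known in advance, the minimax regret is *exactly* the effective dimension, for every kernel, every set of covariates and every $\lambda$. For the Gaussian kernel it is polylogarithmic in $n$, and polylogarithmic regret is achievable in nearly linear time. 2) When the units arrive one at a time, we give a design with regret at most $5n/\lambda$. This order is optimal for $\lambda\ge\sqrt n$, even with a single binary covariate.

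## 1 Introduction

Randomized experiments are run on ever larger populations, and much is usually known about each unit before treatment is assigned. Independent coin flips ignore this information. Making the two groups similar improves precision when the covariates predict the outcomes, but it correlates the assignments, which can hurt when they do not. The conflict between balance and robustness goes back to Efron [15]. In this paper we determine how much of it is unavoidable, with no stochastic assumption on the covariates or the outcomes.

We consider the following setting. Unit $t\in\{1,\dots,n\}$ has a covariate $x_t\in\mathcal X$ and two fixed, unknown outcomes $y_t(1),y_t(-1)\in[-1,1]$. A *design* uses the covariates to draw $z\in\{-1,1\}^n$ with $\mathbb E z=0$. The experimenter observes $y_t(z_t)$ and estimates the average effect $\Delta=\frac1n\sum_t(y_t(1)-y_t(-1))$ by the Horvitz–Thompson estimator $\hat\Delta=\frac2n\sum_t z_ty_t(z_t)$. With $\mu_t=(y_t(1)+y_t(-1))/2$, its error is $\hat\Delta-\Delta=\frac2n\langle z,\mu\rangle$.

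Ideally, only the part of $\mu$ that the covariates do not explain would contribute to the variance. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$ and $\lambda\ge0$, we therefore define the regret of a design as

$$
R_n:=\max_{\mu\in[-1,1]^n}\Big\{\mathbb E\langle z,\mu\rangle^2-L_\lambda(\mu)\Big\},
\qquad
L_\lambda(\mu):=\min_{f\in\mathcal H}\sum_{t=1}^n\big(\mu_t-f(x_t)\big)^2+\lambda\|f\|^2. \tag{1}
$$

The kernel is normalized so that $k(x,x)\le1$.

**Previous work.** Minimax properties of randomization were studied by Wu [27] and, for bounded outcomes, recently in [24]. Kallus [18] considered outcome models in an RKHS. That a balanced design should have a variance close to the regression residual is the basis of the variance approximations of Deville and Tillé [14]. It holds asymptotically, under regularity conditions, for suitably tuned rerandomization [22, 26] and for the Gram–Schmidt walk with random pivots [10]. For i.i.d. units, Cytrynbaum [13] gives finite-sample upper and lower bounds on the excess over the efficient variance.

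For arbitrary covariates and outcomes, the state of the art is the Gram–Schmidt walk design of Harshaw, Sävje, Spielman and Zhang [16], which builds on [6]. In our notation it guarantees, for $\lambda>0$,

$$
\mathbb E\langle z,\mu\rangle^2\le\Big(1+\frac1\lambda\Big)L_\lambda(\mu),
\qquad\text{hence}\qquad R_n\le\frac n\lambda. \tag{2}
$$

Better balance (smaller $\lambda$) thus inflates the whole residual. Against a fixed $f$ with residual vector $e$, the best choice of $\lambda$ gives $(\|e\|+\|f\|)^2$. This typically exceeds $\|e\|^2$ by a term of order $\sqrt n$, however simple the kernel is. To our knowledge, the optimal value of (1) was not known.

In many experiments, a unit must be assigned before the next covariate is seen. Classical sequential rules are analyzed for random covariates [3, 8]. For arbitrary covariates, Arbour et al. [2] use the self-balancing walk of [1] and recover (2) up to a multiplicative logarithmic factor. The online discrepancy result of [19] can replace that factor by a constant. Either factor multiplies the residual, so the resulting bound on (1) is linear in $n$.

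**Contributions and outline of the paper.** Our main result is that the minimax regret equals the effective dimension $d_{\rm eff}(\lambda)$ of the covariates. Section 2 gives the lower bound, which can be met by only one covariance matrix. Theorem 2 shows that some design always has this covariance, and approximates that design in polynomial time. The proof rests on a geometric inequality of Ball and Prodromou [5].

In Section 3.1 we turn to large experiments. We convert an online regression algorithm into a design that runs in time linear in $n$ for a fixed number of features. Its regret is a log-determinant, and it comes with a Gaussian-type tail bound.

In Section 3.2 the covariates are revealed sequentially. We match the regret bound in (2) up to a factor 5, and we prove lower bounds showing that the effective dimension is then out of reach. Table 1 summarizes the results for the linear kernel.

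| Covariates | Design | Regret | Total time |
|---|---|---|---|
| known in advance | Gram–Schmidt walk [16] | $n/\lambda$ | $O(n^2d)$ |
| known in advance | Theorem 2 (minimax) | exactly $d_{\rm eff}(\lambda)\le d$ | $\mathrm{poly}(n,1/\varepsilon)$ for accuracy $\varepsilon$ |
| known in advance | Theorem 4 ($\lambda\ge6\log 2n$) | $O(d\log n)$ | $O(nd^2)$ |
| sequential | Theorem 6 | $O(\min\{n/\lambda,\sqrt{nd\Lambda}\})$ | $O(nd^2)$ |
| sequential | any (Theorem 8) | $\Omega(\min\{n/\lambda,\sqrt{nd}\})$ | |

*Table 1: Results for the linear kernel on the unit ball of $\mathbb R^d$, with $\Lambda=\log(e+\sqrt{n/d}/\lambda)$.*

**Notations.** We write $\|\cdot\|$ for the Euclidean, RKHS and operator norms. For matrices, $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, with associated norm $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The diagonal part of $A$ is $\operatorname{diag}(A)$. For symmetric $Q$, $\operatorname{Tr}Q_+$ is the sum of its positive eigenvalues.

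## 2 Background

**Kernel ridge regression.** Let $K=(k(x_s,x_t))_{s,t\le n}$ be the kernel matrix, and let $H=K(K+\lambda I)^{-1}$. For $\lambda=0$, let $H$ be the orthogonal projection onto the range of $K$. It is standard that

$$
0\preceq H\preceq I,\qquad L_\lambda(\mu)=\mu^\top(I-H)\mu, \tag{3}
$$

and that the fitted values of the minimizer are $H\mu$. The *effective dimension* is $d_{\rm eff}(\lambda):=\operatorname{Tr}H$. It is at most $\min\{\operatorname{rank}K,\,n/\lambda\}$.

**A lower bound for all designs.** The regret depends on the design only through $\mathbb E zz^\top$, whose diagonal entries equal one. This constraint already has a cost.

**Proposition 1.** *For any covariates and any $\lambda\ge0$, every design has $R_n\ge d_{\rm eff}(\lambda)$. Equality holds if and only if $\mathbb E zz^\top=\Sigma^\star$, where*

$$
\Sigma^\star:=I-H+\operatorname{diag}(H).
$$

The proof is in Appendix C. The matrix $\Sigma^\star$ is a correlation matrix, but not every correlation matrix can be realized by random signs. For instance, taking the signs of a Gaussian vector with covariance $\Sigma^\star$ shrinks small correlations by about $2/\pi$. This can leave a constant fraction of the explainable variance in place.

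## 3 Designs with optimal regret

The lower bound is attained on every instance.

**Theorem 2.** *For any kernel, any covariates and any $\lambda\ge0$, there is a design with $\mathbb E z_sz_t=-H_{st}$ for all $s\ne t$. It satisfies, for all $\mu\in\mathbb R^n$,*

$$
\mathbb E\langle z,\mu\rangle^2=L_\lambda(\mu)+\sum_{t=1}^nH_{tt}\,\mu_t^2. \tag{4}
$$

*Consequently,*

$$
\min_{\text{designs}}R_n=d_{\rm eff}(\lambda).
$$

*Moreover, for any $\varepsilon>0$, a design with $R_n\le d_{\rm eff}(\lambda)+\varepsilon$ can be computed in $\lceil4n^4/\varepsilon^2\rceil$ iterations. Each uses one eigendecomposition and at most $n$ linear systems, all of size at most $n$.*

The proof is deferred to Appendix C and follows from Lemma 9 in Appendix B.

Against a fixed $f$, the excess over the residual sum of squares is now at most $\lambda\|f\|^2+d_{\rm eff}(\lambda)$. For a well-chosen $\lambda$, this is

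- at most $d$ for linear functions on $\mathbb R^d$, whatever their norm;
- $O((\log n)^d)$ for the Gaussian kernel on a bounded subset of $\mathbb R^d$;
- $O(n^{\gamma/(1+\gamma)})$ when $d_{\rm eff}(\lambda)\le(n/\lambda)^\gamma$ with $\gamma\in(0,1)$.

In all three cases (2) gives only $O(\sqrt n)$. The design also has explicit pairwise probabilities, $\mathbb P(z_s=z_t)=(1-H_{st})/2$.

The trade-off is often expressed through two operator norms. Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of the column space of the covariate matrix. Let $h$ be the largest squared norm of a row of $U$, which is of order $d/n$ for regular covariates. Run on $U$ with parameter $\phi\in(0,1)$, the design of [16] guarantees $\|\operatorname{Cov}(z)\|\le1/\phi$ and $\|\operatorname{Cov}(U^\top z)\|\le h/(1-\phi)$. Theorem 2 nearly achieves both ends of this curve at once.

**Corollary 3.** *There is a design with $\|\operatorname{Cov}(z)\|\le1+h$ and $\|\operatorname{Cov}(U^\top z)\|\le h$.*

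### 3.1 Nearly linear time for very large experiments

The algorithm of Theorem 2 is too slow for large $n$, and it controls only second moments. We now describe a fast alternative.

Let $v_1,\dots,v_n\in\mathbb R^r$ be features whose Gram matrix $\tilde K$ approximates $K$, and let $A_t=\lambda I+\sum_{s\ge t}v_sv_s^\top$. Starting from $\theta_0=0$, for $t=1,\dots,n$, set $u_t=-v_t^\top\theta_{t-1}$ and let $\bar u_t$ be $u_t$ clipped to $[-1,1]$. Then draw $z_t$ and update according to

$$
\mathbb P(z_t=1\mid z_1,\dots,z_{t-1})=\frac{1+\bar u_t}2,
\qquad
\theta_t=\theta_{t-1}+(z_t-\bar u_t)A_t^{-1}v_t. \tag{5}
$$

Each rounding error is passed on to the units that are not yet assigned. Feedback of this kind appears in [1, 3], in the analysis of [10], and in quantization [11]. The weights in (5) are chosen to be the transpose of those of the Azoury–Warmuth–Vovk forecaster [4, 25], run from unit $n$ down to unit $1$. The variance is then controlled by the loss that this forecaster would incur on $\mu$, although $\mu$ is never observed.

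**Theorem 4.** *Assume $0\preceq K-\tilde K\preceq\eta I$ and $\lambda\ge6\log(2n)$. For $\mu\in[-1,1]^n$, let*

$$
V(\mu)=L_\lambda(\mu)+\log\det\Big(I+\frac{\tilde K}\lambda\Big)+\frac{n\eta}\lambda.
$$

*Then (5) is a design, it runs in time $O(nr^2)$, and for all $s>0$,*

$$
\mathbb E\langle z,\mu\rangle^2\le V(\mu)+\frac14,
\qquad
\mathbb P\big(|\langle z,\mu\rangle|\ge s\big)\le2e^{-s^2/(2V(\mu))}+\frac1{4n^2}.
$$

Jézéquel, Gaillard and Rudi [17] showed that projecting the forecaster onto finitely many features costs a term of order $n\eta/\lambda$, and that the Taylor features of [12] make this term negligible for the Gaussian kernel. We use the same features.

**Corollary 5.** *Let $k(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$ on a ball of radius $D$ centered at the origin of $\mathbb R^d$, with $d,\sigma,D$ fixed. For $\lambda\ge6\log(2n)$, design (5) with Taylor features has regret $O((\log n)^{d+1})$ and runs in time $O(n(\log n)^{2d})$.*

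Both proofs are in Appendix D.

### 3.2 Sequentially revealed covariates

A design is *sequential* if $z_t$ depends only on $x_1,\dots,x_t$ and on internal randomness. The number of units is known, and the covariates and outcomes are fixed before the experiment starts. Design (5) is not sequential, because $A_t$ involves future covariates.

Let $v_t\in\mathbb R^r$ satisfy $v_s^\top v_t=k(x_s,x_t)$. For any kernel, such vectors can be computed online by Gram–Schmidt orthogonalization, with $r=n$. Fix $\lambda>0$ and $\rho\ge0$, and define

$$
G_t=\frac14\Big(\lambda I+\rho\sum_{s\le t}v_sv_s^\top\Big),\qquad
\tau_t=v_t^\top G_t^{-1}v_t,\qquad
\ell_t=\min\{1,\tau_t\}.
$$

Draw $W_0\sim\mathcal N(0,G_0)$. When unit $t$ arrives, do the following.

1. Draw $\gamma_t\sim\mathcal N(0,1)$. Set $W_t^-=W_{t-1}+\frac{\sqrt\rho}2\gamma_tv_t$ and $a_t=v_t^\top G_t^{-1}W_t^-$.
2. Draw $\epsilon_t\in\{-1,0,1\}$, giving $\pm1$ probability $(1-\ell_t)/(1+e^{\pm a_t+\tau_t/2})$. Set $W_t=W_t^-+\epsilon_tv_t$.
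3. If $\epsilon_t\neq0$, assign $z_t=\epsilon_t$. Otherwise assign $z_t$ by an independent fair coin.

Step 2 uses Barker's acceptance probabilities [7] and keeps the state exactly Gaussian. Balancing with a walk that preserves a Gaussian law is due to Liu, Sah and Sawhney [20]. What we add is that the right amount of laziness $\ell_t$ gives the residual a coefficient of exactly one in the variance bound. We prove this with a forward–backward martingale decomposition, a technique from [21, 23].

**Theorem 6.** *This procedure is a sequential design. For any kernel and any covariates,*

$$
R_n\le\frac{5\operatorname{Tr}K}\lambda\le\frac{5n}\lambda\quad\text{if }\rho=0,
\qquad
R_n\le\rho n+\frac5\rho\log\det\Big(I+\frac{\rho K}\lambda\Big)\quad\text{if }\rho>0.
$$

*Given the features, each unit costs $O(r)$ time if $\rho=0$ and $O(r^2)$ otherwise.*

Passing the units with $\epsilon_t=0$ to further copies of the walk gives a sequential version of the multiplicative bound in (2).

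**Corollary 7.** *Let $n\ge2$, $\lambda\ge10$ and $J=1+\lceil\log n/\log(\lambda/5)\rceil$. There is a sequential design such that, for all $\mu\in\mathbb R^n$,*

$$
\mathbb E\langle z,\mu\rangle^2\le\Big(1+\frac{15}\lambda\Big)L_{J\lambda}(\mu).
$$

The factor $J$ stays bounded when $\lambda$ is a positive power of $n$. We next show that no sequential design does much better than Theorem 6.

**Theorem 8.** *Consider the linear kernel on the unit ball of $\mathbb R^d$, with $1\le d\le n$. Let $R_n^{\rm seq}$ be the infimum over sequential designs of the supremum of $R_n$ over covariate sequences. For $\lambda>0$,*

$$
\frac1{192}\min\Big\{\frac n\lambda,\sqrt{nd}\Big\}
\le R_n^{\rm seq}\le
\min\bigg\{\frac{5n}\lambda,\ 9\sqrt{nd\,\log\Big(e+\frac{\sqrt{n/d}}\lambda\Big)}\bigg\}.
$$

*For $\lambda=0$ and $d\ge2$, $R_n^{\rm seq}=n$.*

The proofs are in Appendix E. With the covariates known in advance, the regret is at most $d$ in all these cases. The Gaussian kernel shows the same separation: its sequential regret is $\Omega(\min\{n/\lambda,\sqrt n\})$ on any domain with two points (Appendix E.3).

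For $\lambda\ge\sqrt{n/d}$, Theorem 8 is tight up to a constant. For smaller positive $\lambda$, its bounds differ by the square root of a logarithm, and we do not close this gap. All our results concern two arms with equal probabilities.

---

# Supplementary material

- Appendix A collects two matrix inequalities.
- Appendix B states and proves the main lemma.
- Appendices C, D and E prove the results in their order of appearance.

## A Relevant inequalities

Suppose that $A$ and $A-vv^\top$ are positive definite. The Sherman–Morrison formula and the matrix determinant lemma give

$$
(A-vv^\top)^{-1}-A^{-1}=\frac{A^{-1}vv^\top A^{-1}}{1-v^\top A^{-1}v}\succeq A^{-1}vv^\top A^{-1}, \tag{6}
$$

$$
v^\top A^{-1}v=1-\frac{\det(A-vv^\top)}{\det A}\le\log\frac{\det A}{\det(A-vv^\top)}. \tag{7}
$$

## B Main lemma (statement and proof)

Ball and Prodromou [5] proved that every central section of $[-1,1]^n$ carries a probability measure whose second moment dominates the identity on that section's subspace. Applied to the positive eigenspace of $Q$, their theorem gives the existence statement below. We include a direct proof because we also need an algorithm.

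**Lemma 9.** *Let $Q\in\mathbb R^{n\times n}$ be symmetric with zero diagonal. There is $z\in\{-1,1\}^n$ with $z^\top Qz\ge\operatorname{Tr}Q_+$. It can be found with one eigendecomposition and at most $n$ linear systems.*

*Proof.* Let $q_1\ge\dots\ge q_p>0$ be the positive eigenvalues of $Q$, and set $q_{p+1}:=0$. Let $E_j$ be the span of orthonormal eigenvectors for $q_1,\dots,q_j$. Call a coordinate *saturated* if it equals $\pm1$.

Starting from $u_0=0$, we construct $u_j\in E_j\cap[-1,1]^n$ with at least $j$ saturated coordinates and

$$
u_j^\top(Q-q_{j+1}I)u_j\ge\sum_{i\le j}(q_i-q_{j+1}). \tag{8}
$$

Suppose $u_{j-1}$ is constructed, with $j\le p$. If it has at least $j$ saturated coordinates, set $u_j=u_{j-1}$.

Otherwise it has exactly $j-1$ of them. Since $\dim E_j=j$, some nonzero $w\in E_j$ vanishes on those coordinates. The line $u_{j-1}+\mathbb Rw$ meets the cube in a segment, and both endpoints have at least $j$ saturated coordinates. The quadratic form of $Q-q_jI$ is nonnegative on $E_j$, hence convex along the segment. Let $u_j$ be an endpoint at which it is at least as large as at $u_{j-1}$.

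In both cases, (8) at step $j-1$ gives

$$
u_j^\top(Q-q_jI)u_j\ge\sum_{i\le j}(q_i-q_j).
$$

Adding $(q_j-q_{j+1})\|u_j\|^2\ge j(q_j-q_{j+1})$ yields (8) at step $j$.

At $j=p$ we obtain $u_p^\top Qu_p\ge\operatorname{Tr}Q_+$. Because $Q$ has zero diagonal, $u\mapsto u^\top Qu$ is affine in each coordinate. We can therefore move the coordinates of $u_p$ to $\pm1$ one at a time without decreasing it. ∎

## C Proofs for the minimax design

### C.1 Proof of Proposition 1

Let $\Sigma=\mathbb Ezz^\top$. By (3), $R_n$ is the maximum over the cube of $\Phi(\mu)=\mu^\top(\Sigma-I+H)\mu$. For $\mu$ uniform on $\{-1,1\}^n$, the mean of $\Phi$ is $\operatorname{Tr}\Sigma-n+\operatorname{Tr}H=\operatorname{Tr}H$. This proves the lower bound.

If $R_n=\operatorname{Tr}H$, then $\Phi$ is constant on $\{-1,1\}^n$. Averaging $\Phi(\mu)\mu_s\mu_t$ for $s\ne t$ gives $\Sigma_{st}+H_{st}=0$, so $\Sigma=\Sigma^\star$. Conversely, if $\Sigma=\Sigma^\star$, then $\Phi(\mu)=\sum_tH_{tt}\mu_t^2\le\operatorname{Tr}H$ on the cube. ∎

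### C.2 Proof of Theorem 2

For any symmetric $Q$ with zero diagonal, $0\preceq I-H\preceq I$ implies

$$
\langle Q,\Sigma^\star\rangle=\langle Q,I-H\rangle\le\operatorname{Tr}Q_+. \tag{9}
$$

We use Blackwell's approachability argument [9]. Let $Q_0=0$. Given $Q_{i-1}$, let $z^{(i)}$ be the sign vector that Lemma 9 provides for it, and set

$$
Q_i=Q_{i-1}+\Sigma^\star-z^{(i)}z^{(i)\top}.
$$

Every $Q_i$ is symmetric with zero diagonal. By Lemma 9 and (9),

$$
\big\langle Q_{i-1},\,\Sigma^\star-z^{(i)}z^{(i)\top}\big\rangle\le0.
$$

The entries of the increment are at most 2 in absolute value, so $\|Q_i\|_F^2\le\|Q_{i-1}\|_F^2+4n^2$. Hence

$$
\Big\|\Sigma^\star-\frac1T\sum_{i=1}^Tz^{(i)}z^{(i)\top}\Big\|_F=\frac{\|Q_T\|_F}T\le\frac{2n}{\sqrt T}. \tag{10}
$$

The convex hull of the finite set $\{zz^\top:z\in\{-1,1\}^n\}$ is closed, so it contains $\Sigma^\star$. Thus $\Sigma^\star=\mathbb Ezz^\top$ for some random sign vector $z$. Multiplying $z$ by one independent fair sign centers it and leaves $zz^\top$ unchanged. This is the required design. Identity (4) follows from (3), and the minimax value follows from Proposition 1.

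For the algorithm, choose one of $z^{(1)},\dots,z^{(T)}$ uniformly and multiply it by a fair sign. By (10) and $\|\mu\|^2\le n$, the regret is at most $d_{\rm eff}(\lambda)+2n^2/\sqrt T$. Take $T=\lceil4n^4/\varepsilon^2\rceil$. ∎

### C.3 Proof of Corollary 3

Apply Theorem 2 with $H=UU^\top$, for which $\operatorname{diag}(H)\preceq hI$. Then $\Sigma^\star\preceq(1+h)I$ and $U^\top\Sigma^\star U=U^\top\operatorname{diag}(H)U\preceq hI$. ∎

## D Proofs of Section 3.1 (nearly linear time)

### D.1 Proof of Theorem 4

Flipping all signs in (5) flips every $\theta_t$ and $\bar u_t$. So $z$ and $-z$ have the same law, and $\mathbb Ez=0$. One backward pass of rank-one updates computes all the vectors $A_t^{-1}v_t$ in time $O(nr^2)$, and the forward pass takes time $O(nr)$.

Let $\xi_t=z_t-\bar u_t$. These are martingale differences with $\mathbb E\xi_t^2\le1$. Given the past, each lies in an interval of length 2. The Azuma–Hoeffding inequality gives, for deterministic $c\in\mathbb R^n$,

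$$
\mathbb P\big(|\langle c,\xi\rangle|\ge s\big)\le2e^{-s^2/(2\|c\|^2)}. \tag{11}
$$

**Part 1. Clipping is rare.** We have $u_t=-\sum_{s<t}\xi_s\,v_s^\top A_s^{-1}v_t$. By (6) and $\|v_t\|^2=\tilde K_{tt}\le1$,

$$
\sum_{s<t}(v_s^\top A_s^{-1}v_t)^2\le\sum_{s<t}v_t^\top(A_{s+1}^{-1}-A_s^{-1})v_t\le v_t^\top A_t^{-1}v_t\le\frac1\lambda.
$$

By (11) and a union bound, the event $\mathcal B=\{\max_t|u_t|>1\}$ has probability at most $2ne^{-\lambda/2}\le1/(4n^2)$.

**Part 2. Transposition.** Let $b_t=\sum_{s\ge t}\mu_sv_s$, with $b_{n+1}=0$, and let $\hat\mu_t=v_t^\top A_t^{-1}b_{t+1}$. These quantities are deterministic. Outside $\mathcal B$ we have $z_t=\xi_t+u_t$, and exchanging the two sums gives

$$
\langle z,\mu\rangle=Y:=\sum_{t=1}^n\xi_t(\mu_t-\hat\mu_t). \tag{12}
$$

**Part 3. The loss of the forecaster.** We recall the argument of [4, 25]. Let $P_t=b_t^\top A_t^{-1}b_t$, with $P_{n+1}=0$. Expanding $b_t=\mu_tv_t+b_{t+1}$ and using (6),

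$$
P_t\le\mu_t^2\,v_t^\top A_t^{-1}v_t+2\mu_t\hat\mu_t+P_{t+1}-\hat\mu_t^2.
$$

Therefore $(\mu_t-\hat\mu_t)^2\le\mu_t^2-P_t+P_{t+1}+v_t^\top A_t^{-1}v_t$. Moreover $\|\mu\|^2-P_1=\lambda\mu^\top(\tilde K+\lambda I)^{-1}\mu$. Summing over $t$ and using (7),

$$
\sum_t(\mu_t-\hat\mu_t)^2\le\lambda\mu^\top(\tilde K+\lambda I)^{-1}\mu+\log\det(I+\tilde K/\lambda).
$$

Since $K+\lambda I\preceq(1+\eta/\lambda)(\tilde K+\lambda I)$, the first term on the right is at most $(1+\eta/\lambda)L_\lambda(\mu)\le L_\lambda(\mu)+n\eta/\lambda$. Thus $\sum_t(\mu_t-\hat\mu_t)^2\le V(\mu)$.

**Conclusion.** By (12), $\mathbb E\langle z,\mu\rangle^2\le\mathbb EY^2+n^2\,\mathbb P(\mathcal B)\le V(\mu)+1/4$. The tail bound follows by applying (11) to $Y$ and adding $\mathbb P(\mathcal B)$. ∎

### D.2 Proof of Corollary 5

For a multi-index $\alpha$, let $g_\alpha(x)=e^{-\|x\|^2/(2\sigma^2)}x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$. Expanding the exponential gives $k(x,x')=\sum_\alpha g_\alpha(x)g_\alpha(x')$.

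Keep the $r=\binom{M+d}d$ features with $|\alpha|\le M$. Then $K-\tilde K$ is the Gram matrix of the omitted features. With $a=\|x_t\|^2/\sigma^2$, its $t$-th diagonal entry is

$$
e^{-a}\sum_{j>M}\frac{a^j}{j!}\le\frac{(D/\sigma)^{2M+2}}{(M+1)!}.
$$

This is at most $n^{-2}$ for some $M=O(\log n)$. Then $\operatorname{Tr}(K-\tilde K)\le1/n$, so Theorem 4 applies with $\eta=1/n$ and $r=O((\log n)^d)$. Finally, $\log\det(I+\tilde K/\lambda)\le r\log(1+n/\lambda)$. ∎

The eigenvalues of $K$ beyond the $r$-th sum to at most $\operatorname{Tr}(K-\tilde K)$. Hence $d_{\rm eff}(1)\le r+1/n$, which is the Gaussian rate quoted after Theorem 2.

## E Proofs of Section 3.2 (sequential designs)

### E.1 Proof of Theorem 6

We first analyze Step 2 in isolation.

**Lemma 10.** *Let $G\succ0$, $v\in\mathbb R^r$, $\tau=v^\top G^{-1}v$ and $\ell=\min\{1,\tau\}$. Let $W^-\sim\pi:=\mathcal N(0,G)$, draw $\epsilon$ as in Step 2, and set $W=W^-+\epsilon v$. Then $W\sim\pi$ and $\mathbb P(\epsilon=0\mid W^-)\le5\tau/4$. Moreover, $\epsilon=(F+\tilde F)/2$ for functions $F,\tilde F$ of $(W^-,\epsilon)$ such that*

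$$
\mathbb E[F\mid W^-]=0,\qquad\mathbb E[\tilde F\mid W]=0,\qquad\mathbb EF^2\le1,\qquad\mathbb E\tilde F^2\le1.
$$

*Proof.* Let $\varsigma(x)=1/(1+e^{-x})$, which is increasing and $\frac14$-Lipschitz. Write $\pi$ also for the Gaussian density. With $a=v^\top G^{-1}w$, the probabilities in Step 2 are $(1-\ell)p_\pm(w)$, where

$$
p_\pm(w)=\varsigma(\mp a-\tau/2)=\frac{\pi(w\pm v)}{\pi(w)+\pi(w\pm v)}.
$$

We have

$$
1-p_+-p_-=\varsigma(a+\tau/2)-\varsigma(a-\tau/2)\in[0,\tau/4].
$$

So the step is well defined, and $\mathbb P(\epsilon=0\mid W^-)\le\ell+\tau/4\le5\tau/4$. The identity $\pi(w)p_+(w)=\pi(w+v)p_-(w+v)$ shows that

$$
(W^-,\epsilon,W)\quad\text{and}\quad(W,-\epsilon,W^-)\quad\text{have the same law.} \tag{13}
$$

In particular $W\sim\pi$.

If $\tau\ge1$, then $\epsilon=0$. If $\tau=0$, then $\epsilon$ is a fair sign independent of $W=W^-$. In both cases $F=\tilde F=\epsilon$ works. Assume now $0<\tau<1$, so that $\ell=\tau$.

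Let $T$ be the transition operator on $L^2(\pi)$, that is, $T\chi(w)=\mathbb E[\chi(W)\mid W^-=w]$. It has the form $\tau I+(1-\tau)T_0$, where $T_0$ is a reversible Markov operator and hence a self-adjoint contraction. Therefore $B=(I+T)/2$ is self-adjoint with spectrum in $[\tau,1]$.

Let $g(w)=\mathbb E[\epsilon\mid W^-=w]$ and $\chi=B^{-1}g$, and define

$$
S=\frac{\chi(W^-)+\chi(W)}2,\qquad F=\epsilon-S,\qquad\tilde F=\epsilon+S.
$$

Then $\mathbb E[F\mid W^-]=(g-B\chi)(W^-)=0$. By (13), $(W,\tilde F)$ has the law of $(W^-,-F)$. So $\mathbb E[\tilde F\mid W]=0$ and $\mathbb E\tilde F^2=\mathbb EF^2$. Also by (13), $\mathbb E[\epsilon S]=0$. Thus

$$
\mathbb EF^2=\mathbb E\epsilon^2+\langle\chi,B\chi\rangle_\pi\le1-\tau+\langle g,B^{-1}g\rangle_\pi. \tag{14}
$$

As a function of $a$, $g=(1-\tau)(p_+-p_-)$ is odd and $\frac12$-Lipschitz. Under $\pi$, $a\sim\mathcal N(0,\tau)$, so $\|g\|_\pi^2\le\tau/4$. One step changes $a$ by at most $\tau$, so $|(I-B)g|=|g-Tg|/2\le\tau/4$.

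Applying the identity $1/b=(2-b)+(1-b)^2/b$ to $B$ gives

$$
\langle g,B^{-1}g\rangle_\pi\le2\|g\|_\pi^2+\frac{\|(I-B)g\|_\pi^2}\tau\le\frac\tau2+\frac\tau{16}\le\tau.
$$

With (14), this proves $\mathbb EF^2\le1$. ∎

We return to the theorem. The matrices $G_t$ are deterministic because the covariates are fixed. By induction, Step 1 and Lemma 10 show that $W_t^-$ and $W_t$ both have law $\mathcal N(0,G_t)$. The law of the whole process is invariant under a global change of sign, so $\mathbb E\epsilon=\mathbb Ez=0$. The running time follows from rank-one updates of $G_t^{-1}$, which is a fixed multiple of the identity when $\rho=0$.

**Part 1. The steps of the walk.** Fix $\beta\in\mathbb R^r$ and write $\mu_t=e_t+\beta^\top v_t$. Let

$$
N=W_0+\frac{\sqrt\rho}2\sum_t\gamma_tv_t\sim\mathcal N(0,G_n),
$$

so that $\sum_t\epsilon_tv_t=W_n-N$. With $F_t,\tilde F_t$ from Lemma 10,

$$
\langle\epsilon,\mu\rangle=\frac12\Big(\sum_te_tF_t-2\beta^\top N\Big)+\frac12\Big(\sum_te_t\tilde F_t+2\beta^\top W_n\Big). \tag{15}
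$$

The sequence $\beta^\top W_0,\gamma_1,F_1,\dots,\gamma_n,F_n$ consists of martingale differences in the natural filtration. Hence $F_1,\dots,F_n,\beta^\top N$ are pairwise orthogonal.

For the second bracket, note that given $W_t$, everything drawn after round $t$ is independent of $(W_t^-,\epsilon_t)$. So $\tilde F_t$ has mean zero given $W_t$ and all later draws. These determine $W_n$ and every $\tilde F_s$ with $s>t$. Hence $\tilde F_1,\dots,\tilde F_n,\beta^\top W_n$ are pairwise orthogonal too.

Each bracket in (15) therefore has second moment at most $\sum_te_t^2+4\beta^\top G_n\beta$. By convexity of the square,

$$
\mathbb E\langle\epsilon,\mu\rangle^2\le\sum_t(\mu_t-\beta^\top v_t)^2+\lambda\|\beta\|^2+\rho\sum_t(\beta^\top v_t)^2. \tag{16}
$$

Take for $\beta$ the ridge solution. The right side becomes $L_\lambda(\mu)+\rho\|H\mu\|^2$, which is at most $L_\lambda(\mu)+\rho n$ for $\mu\in[-1,1]^n$.

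**Part 2. The fair coins.** The coins of Step 3 are centered and independent of the walk, so

$$
\mathbb E\langle z,\mu\rangle^2=\mathbb E\langle\epsilon,\mu\rangle^2+\sum_t\mathbb P(\epsilon_t=0)\mu_t^2\le L_\lambda(\mu)+\rho n+\frac54\sum_t\tau_t.
$$

If $\rho=0$, then $\sum_t\tau_t=4\operatorname{Tr}K/\lambda$. If $\rho>0$, apply (7) with $A=G_t$ and $v=\sqrt\rho\,v_t/2$, and sum over $t$. This gives $\frac\rho4\sum_t\tau_t\le\log\det(I+\rho K/\lambda)$. ∎

### E.2 Proof of Corollary 7

Run $J$ copies of Steps 1 and 2 with $\rho=0$ and independent randomness. Each unit is offered to the copies in order until one makes a nonzero step, which becomes its assignment. If none does, use a fair coin.

Let $\mathcal T_j$ be the set of units offered to copy $j$, and let $\mathcal T_{J+1}$ be the set assigned by coin. With $p=5/\lambda\le1/2$, Lemma 10 gives $\mathbb P(t\in\mathcal T_j)\le p^{j-1}$.

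Copies $1,\dots,j-1$ do not depend on copy $j$. Conditionally on their entire runs, $\mathcal T_j$ is fixed, and the contribution of copy $j$ to $\langle z,\mu\rangle$ is centered and satisfies (16) on $\mathcal T_j$. The contributions of the copies and of the coins are therefore orthogonal. For any $\beta$,

$$
\mathbb E\langle z,\mu\rangle^2\le\frac1{1-p}\sum_t(\mu_t-\beta^\top v_t)^2+J\lambda\|\beta\|^2+p^J\|\mu\|^2.
$$

After minimizing over $\beta$, the first two terms are at most $(1+2p)L_{J\lambda}(\mu)$. The choice of $J$ gives $p^J\le p/n$. Since $\|K\|\le n$,

$$
L_{J\lambda}(\mu)\ge\frac{J\lambda}{J\lambda+n}\|\mu\|^2\ge\frac{\|\mu\|^2}n.
$$

The total is thus at most $(1+3p)L_{J\lambda}(\mu)$. ∎

### E.3 Proof of Theorem 8

**Upper bounds.** The bound $5n/\lambda$ is Theorem 6 with $\rho=0$. For the other bound, let $y=\sqrt{n/d}/\lambda$, $\Lambda=\log(e+y)$ and $\rho=\sqrt{d\Lambda/n}$. Since $K$ has rank at most $d$ and trace at most $n$,

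$$
\log\det(I+\rho K/\lambda)\le d\log(1+\sqrt\Lambda\,y)\le\tfrac32d\Lambda.
$$

Theorem 6 then gives $R_n\le8.5\sqrt{nd\Lambda}$.

**Lower bound for $\lambda>0$.** Fix a sequential design, and let $R\ge0$ be the supremum of its regret over covariate sequences. Set $V=\lambda+R/d$ and $m=\lfloor n/d\rfloor\ge n/(2d)$.

The *reference sequence* cycles $m$ times through the $d$ standard basis vectors and is then padded with zeros. On this sequence, let $S_s^c$ be the sum of the signs given to the $c$-th basis vector during the first $s$ cycles.

*Every prefix must be balanced.* Replace all covariates after cycle $s$ by zero. This does not change the law of the first $sd$ assignments. For the modified sequence, take $\mu_t=\beta^\top x_t$ with $\beta\in\{-1,1\}^d$, so that $L_\lambda(\mu)\le\lambda d$. Averaging over uniform $\beta$ gives $\sum_c\mathbb E(S_s^c)^2\le\lambda d+R=dV$. Hence, for all $0\le s\le s'\le m$,

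$$
\sum_{c=1}^d\mathbb E(S_{s'}^c-S_s^c)^2\le4dV. \tag{17}
$$

*Balanced windows inflate other directions.* Let $q$ be the smallest even integer with $q\ge8V$, so that $2\le q\le8V+2$.

Suppose first that $q\le m$. Form $\lfloor m/q\rfloor\ge m/(2q)$ disjoint windows of $q$ consecutive cycles of the reference sequence. Each window splits into $d$ blocks of $q$ units with the same covariate. Independently on each block, let $\mu$ be a uniformly random sign vector with sum zero. Set $\mu=0$ on the remaining units.

A block on which the assignments sum to $S$ contributes

$$
q+\frac{q-S^2}{q-1}
$$

to $\mathbb E_\mu\langle z,\mu\rangle^2$. By (17), the expected contribution of a window is at least

$$
dq+\frac{dq-4dV}{q-1}\ge dq+\frac d2.
$$

Each window contributes $dq$ to $\|\mu\|^2$, and $L_\lambda(\mu)\le\|\mu\|^2$. Therefore

$$
R\ge\frac d2\cdot\frac m{2q}\ge\frac n{8q}\ge\frac n{64V+16}.
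$$

If instead $q>m$, Proposition 1 applied to the reference sequence gives

$$
R\ge\frac{dm}{m+\lambda}\ge\frac{n/2}{q+V}\ge\frac n{18V+4}.
$$

In both cases $64\lambda R+64R^2/d+16R\ge n$, so one of these three terms is at least $n/3$. As $n\ge\sqrt{nd}$, the stated bound follows.

The same proof covers the Gaussian kernel. Take $d=1$ in the argument, and replace the basis vector and the zero covariate by two distinct points $x$ and $x'$. Choose $f\in\mathcal H$ with $f(x)=1$ and $f(x')=0$, so that $\|f\|\ge1$, and set $V=\lambda\|f\|^2+R$. The bound then holds with $\lambda\|f\|^2$ in place of $\lambda$.

**The case $\lambda=0$, $d\ge2$.** Independent coins give $R_n\le n$. For the converse we use a version of the classical bisection adversary, in the first two coordinates.

Fix $\delta\in(0,1/2)$. Draw independent fair signs $\omega_1,\dots,\omega_n$ before the experiment, let $\vartheta_t=\sum_{s\le t}\omega_s\delta^s$, and set

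$$
x_t=\tfrac12\delta^{n-t}(1,-\vartheta_{t-1}),\qquad
\mu_t=(1-\delta)\sum_{s\ge t}\omega_s\delta^{s-t}.
$$

Then $\|x_t\|\le1$ and $|\mu_t|\le1$. Also $\mu_t=\beta^\top x_t$ for $\beta=2(1-\delta)\delta^{-n}(\vartheta_n,1)$, so $L_0(\mu)=0$. Exchanging sums,

$$
\langle z,\mu\rangle=\sum_{s=1}^n\omega_sc_s,\qquad c_s=(1-\delta)\sum_{t\le s}z_t\delta^{s-t}.
$$

For a sequential design, $c_s$ depends only on $\omega_1,\dots,\omega_{s-1}$ and on the internal randomness. The terms $\omega_sc_s$ are therefore orthogonal. Moreover $|c_s|\ge1-2\delta$, so $\mathbb E\langle z,\mu\rangle^2\ge(1-2\delta)^2n$ on average over $\omega$. Some fixed $\omega$ thus gives regret at least $(1-2\delta)^2n$. Letting $\delta\to0$ concludes the proof. ∎
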